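# Global Certainty Equivalence for Nonlinear Leader-Following Consensus: Exact Conditions on Static and Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a smooth finite-dimensional distributed control law can achieve global leader-following output consensus. The leader and the followers are known smooth systems, and the leader is only assumed forward complete. Each follower measures its own state, the neighbors of the leader receive its state, and there is no noise or delay.

On static leader-rooted digraphs with a given number of followers, the problem is solvable if and only if each follower could solve it with direct access to the leader. On the class of all uniformly jointly connected switching digraphs, exactly one more condition is needed: each follower must be able to avoid finite escape while it receives nothing. A minimum phase example shows that this condition is not redundant.

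The switching result rests on a distributed observer with two auxiliary scalar states. It converges globally at any prescribed rate and uses no information about the network. In full generality the designs contain timers and unbounded gains. All signals can be kept bounded if the leader is Lagrange stable, the direct-access loops have Lyapunov functions and, on switching networks, the disconnected followers can be made Lagrange stable.

## I. Introduction

In leader-following consensus, only some followers receive information from the leader. The distributed observer approach [1] handles this constraint in three steps. A purely decentralized law is designed as if every follower knew the leader's state. A distributed observer estimates that state through the network. The estimate is then substituted into the law. For linear systems, a certainty equivalence principle justifies the substitution [2].

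Liu and Huang [3] extended this framework to nonlinear leaders on static networks, under a sign condition on the nonlinearity. Xu, Wang, Wang, Wang and Brahmia [4] replaced that condition by the geometric conditions for an observer canonical form, and considered minimum phase followers. Both papers give sufficient conditions. Moreover, neither the canonical form nor plain substitution guarantees global convergence, as Section III shows.

Less is known on switching networks. Available designs treat structured nonlinear followers with a linear leader [5], or structured nonlinear agents under conditions on the switching [6]. Even for linear leaders, the recent observer of [7] requires undirected links among the followers and a network-dependent bound on the leader's instability.

This paper asks for the exact scope of the framework. There are three difficulties:

1. Estimation errors grow during outages of unknown length.
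2. A follower may escape to infinity before its estimate becomes useful.
3. A purely decentralized law need not tolerate even exponentially decaying errors.

For smooth systems with state measurement, the contributions are as follows.

- Every forward complete leader of order $s$ has a smooth global distributed observer of order $s+2$. One design serves all uniformly jointly connected digraphs, at any prescribed rate (Theorem 1).
- On static rooted digraphs of given size, the distributed problem is solvable exactly when the purely decentralized problem is (Theorem 2).
- On uniformly jointly connected digraphs, it is solvable exactly when, in addition, each isolated follower can avoid finite escape (Theorem 3). The two criteria differ, even for minimum phase followers (Theorem 4).
- In Theorems 2 and 3, every closed-loop trajectory approaches a trajectory of the purely decentralized loop at a prescribed rate.

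These general statements use unbounded gains. Theorems 1–3 each have a second part in which all signals are bounded, under the stronger assumptions given there.

Several ingredients have precedents. Dividing two consensus variables comes from push-sum [8], and weighting estimates by their information content from consensus filters [9]. Preferring recent information was used for discrete-time linear systems in [10]. We also use high-gain observers with varying gain [11], the idea of uniting two controllers [12], and the shadowing of asymptotic pseudotrajectories [13]. Finite escape is a known obstruction to global output feedback [14]. To our knowledge, the four theorems are new.

Section II formulates the problem. Section III gives the motivation, the solvability conditions and the observer, whose convergence is proved in Section IV. Section V constructs the control laws. Section VI gives examples, and Section VII concludes.

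## II. Preliminaries and Problem Formulation

### A. Notation

The Euclidean norm is $|\cdot|$, and smooth means $C^\infty$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. A *rate* is a positive nonincreasing function on $[0,\infty)$.

Constants denoted by $C$, and thresholds implied by "for large $t$", may depend on the solution and the network. Design functions never do. We use freely that a locally bounded function has a smooth majorant.

### B. Graph theory

Node $0$ is the leader and nodes $1,\dots,N$ are the followers. A network is a family of piecewise continuous weights $a_{ij}(t)\in[0,\bar a]$, where $1\le i\le N$, $0\le j\le N$ and $a_{ii}=0$. Follower $i$ receives from $j$ when $a_{ij}(t)>0$.

A digraph is *rooted* if every follower is reachable from node $0$. A network is *uniformly jointly connected* (UJC) if there are $T>0$ and $\alpha\in(0,1]$ such that, for every $t\ge0$, the arcs $(j,i)$ with $\int_t^{t+T}a_{ij}\ge\alpha$ form a rooted digraph. Static rooted networks are UJC. The constants $\bar a,T,\alpha$ are unknown to the designer, and no dwell time is assumed.

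### C. Forward completeness

A system is *forward complete* if all its solutions exist on $[0,\infty)$. It is *Lagrange stable* if the solutions starting in any bounded set remain in a bounded set for all $t\ge0$.

**Lemma 1** ([15]). *A smooth forward complete system on a Euclidean space has a smooth proper function $V\ge0$ with $\dot V\le1$.*

The inequality in [15] is $\dot V\le V$. Replacing $V$ by $\log(1+V)$ gives the form above.

### D. Problem formulation

The leader and the followers are

$$\dot w=p(w),\qquad y_0=q(w),\qquad w\in\mathbb R^s,\tag{1}$$

$$\dot x_i=f_i(x_i,u_i,w),\qquad y_i=h_i(x_i),\qquad i=1,\dots,N.\tag{2}$$

All maps are smooth, and states and inputs range over Euclidean spaces. Throughout, (1) is forward complete, with flow $\phi_t$.

A *distributed control law* has the form

$$\dot\eta_i=F_i(x_i,\eta_i,\sigma_i),\quad u_i=K_i(x_i,\eta_i,\sigma_i),\quad \sigma_i=a_{i0}M_0(w)+\sum_{j=1}^Na_{ij}M_j(x_j,\eta_j),\tag{3}$$

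with smooth maps and finite-dimensional $\eta_i$. Different senders may use different components of the message, and components may be constant. Thus (3) includes diffusive coupling. A message depends only on the sender's state, so received signals cannot be relayed instantaneously.

**Definition 1.** A law (3) *solves the problem* on a class of networks if, for every network in the class and every initial state of (1)–(3), the solution exists on $[0,\infty)$ and $y_i-y_0\to0$ for all $i$.

## III. Motivation and Improvement

### A. Existing results and motivation

The observer of [4] applies constant diffusive coupling in canonical coordinates. Its estimate is substituted into a feedback linearizing law. Neither step is global in general.

**Example 1.** The leader $\dot w=w^2\sin w$, $y_0=w$, is Lagrange stable and is already in observer canonical form. With one follower, the observer is $\dot z=z^2\sin z+c(w-z)$. If $w\equiv0$, every root of $z\sin z=c$ is an equilibrium. Hence no gain gives convergence from all initial estimates.

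**Example 2.** Let $\dot w=0$, $y_0=w$, $\dot x=wx^2+u$ and $y=x$. The law $u=-wx^2-(x-w)$ gives global exponential tracking. Take $w=0$ and substitute the estimate $z=-e^{-ct}$. Then

$$\dot x=e^{-ct}x^2-x-e^{-ct}.$$

For every $c$, the solution escapes in finite time if $x(0)$ is large.

### B. Solvability conditions

We replace structural assumptions by two conditions that do not involve the network.

**(D)** Each follower has a smooth *purely decentralized law*
$$\dot\eta_i=F_i^{d}(x_i,\eta_i,w),\qquad u_i=K_i^{d}(x_i,\eta_i,w)$$
whose closed loop with (1) is forward complete and satisfies $y_i-y_0\to0$ along every solution.

**(E)** Each follower has a smooth *isolated law*
$$\dot\zeta_i=F_i^{0}(x_i,\zeta_i),\qquad u_i=K_i^{0}(x_i,\zeta_i)$$
whose closed loop with (1) is forward complete.

For bounded signals we use stronger versions.

**(D\*)** The leader is Lagrange stable, and each loop in (D) has a smooth function $V_i(x_i,\eta_i,w)\ge0$ with $\dot V_i\le-V_i$. This function vanishes only where $y_i=y_0$, and tends to infinity with $|(x_i,\eta_i)|$ uniformly for bounded $w$.

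**(E\*)** The loops in (E) are Lagrange stable.

**Definition 2.** A distributed law is *certainty equivalent at rate $\epsilon_0$* if the following holds for every closed-loop solution and every $i$. The loop in (D) has a solution, defined for large $t$ and with the same leader trajectory, whose state $x_i^*$, input $u_i^*$ and output $y_i^*$ satisfy

$$|x_i-x_i^*|+|u_i-u_i^*|+|y_i-y_i^*|\le\epsilon_0(t)\quad\text{for large }t.\tag{4}$$

### C. New distributed observer

Choose a smooth nondecreasing function $B$, constant on $(-\infty,1]$, such that

$$B(r)\ge1+|\phi_t(w)|+|p(\phi_t(w))|\qquad(|w|\le r,\ 0\le t\le2r).$$

Then $B(r)\ge\max\{2,1+r\}$. For every leader trajectory and every constant $c$,

$$\bar w(t):=\max_{[0,t]}\big(1+|w|+|p(w)|\big)\le B(t+c)\quad\text{for large }t.\tag{5}$$

Put $\tilde p(z,r)=\chi(|z|^2-B(r)^2)\,p(z)$. Let $L(r)>0$ be a smooth nondecreasing bound for the global Lipschitz constant of $\tilde p(\cdot,r)$.

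Follower $i$ keeps an estimate $z_i\in\mathbb R^s$, a weight $\rho_i>0$ and a scalar $r_i$. With $z_0=w$, the observer is

$$\dot z_i=\tilde p(z_i,r_i)+\sum_{j=0}^Na_{ij}\frac{\rho_j}{\rho_i}(z_j-z_i),\qquad
\dot\rho_i=-\mu_i\rho_i+\sum_{j=0}^Na_{ij}(\rho_j-\rho_i).\tag{6}$$

*Tuning I.* Given a rate $\epsilon$, choose a smooth positive nondecreasing $\Omega$ with $\Omega(r)\ge r\,e^{2rL(4r)}/\epsilon(2r)$ for $r\ge0$. In the equations of follower $i$, set

$$\dot r_i=1,\qquad\mu_i=0,\qquad\rho_0=\Omega(r_i).$$

*Tuning II.* For a Lagrange stable leader, choose a smooth $\beta(w)\ge\sup_{t\ge0}|\phi_t(w)|$. Given $\gamma>0$, set

$$\dot r_i=\sum_{j=0}^Na_{ij}(r_j-r_i),\qquad r_0=\beta(w),\qquad\mu_i=L(r_i)+\gamma,\qquad\rho_0=1.$$

With $\log\rho_i$ as coordinate, both tunings have the form (3). The ratio $\rho_j/\rho_i$ is large when $j$ has more recent information than $i$.

**Theorem 1.** *On every UJC network, and for all initial states with $\rho_i(0)>0$, the solution of (1), (6) exists on $[0,\infty)$. Moreover:*

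*(i) With Tuning I, $|z_i(t)-w(t)|\le\epsilon(t)$ for large $t$.*

*(ii) With a Lagrange stable leader and Tuning II, $|z_i(t)-w(t)|\le Ce^{-\gamma t}$, and $z_i,r_i,\rho_i,1/\rho_i$ are bounded.*

## IV. Proof of Theorem 1

### A. Preparation

The next two lemmas are standard estimates for cooperative systems; compare [16]. Functions are locally absolutely continuous, and differential inequalities hold almost everywhere.

**Lemma 2.** *Let the network be UJC and let $M,\rho_*\ge0$. Suppose that on $[t,t+NT]$,*
$$\rho_i\ge0,\qquad\dot\rho_i\ge-M\rho_i+a_{i0}\rho_*+\sum_{j=1}^Na_{ij}\rho_j.$$
*Then $\rho_i(t+NT)\ge\alpha^Ne^{-MNT}\rho_*$ for all $i$.*

*Proof.* Put $\pi_i(t')=e^{M(t'-t)}\rho_i(t')$ and $\pi_0=\rho_*$. Then $\dot\pi_i\ge\sum_{j=0}^Na_{ij}\pi_j\ge0$. The sets $\mathcal S_l=\{i:\pi_i(t+lT)\ge\alpha^l\rho_*\}$ contain $0$ and increase with $l$. If $\mathcal S_l$ omits a node, some arc leaving $\mathcal S_l$ has integrated weight at least $\alpha$ on the next window. Its endpoint belongs to $\mathcal S_{l+1}$. Hence $\mathcal S_N$ contains every node. ∎

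**Lemma 3.** *Let $v_0=0$ and suppose that for $t\ge t_0$,*
$$v_i\ge0,\qquad\dot v_i\le c(t)v_i+\sum_{j=0}^Na_{ij}(v_j-v_i).$$
*Then $\max_iv_i(t)\le\exp(\int_{t_0}^tc)\max_iv_i(t_0)$. If $c=0$ and the network is UJC, then $v_i\to0$.*

*Proof.* The sum is nonpositive at a maximizing index, which gives the first claim. For the second, fix $t$ and put $\bar v=\max_iv_i(t)$. Apply Lemma 2 to $\bar v-v_i$, with $\rho_*=\bar v$ and $M=N\bar a$. The maximum shrinks by the factor $1-\alpha^Ne^{-MNT}$ in time $NT$. ∎

### B. Main body of the proof

The equations for $r$ are linear. Given $r$, those for $\rho$ are linear and preserve positivity. Given both, those for $z$ have linear growth. Thus the solution exists for all $t\ge0$.

Set $e_i=\rho_i(z_i-w)$ and $e_0=0$. The identity

$$(\rho_j-\rho_i)(z_i-w)+\rho_j(z_j-z_i)=e_j-e_i$$

also holds for $j=0$, whatever $\rho_0$ is. Therefore

$$\dot e_i=-\mu_ie_i+\rho_i\big(\tilde p(z_i,r_i)-p(w)\big)+\sum_{j=0}^Na_{ij}(e_j-e_i).$$

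Whenever $|w|\le B(r_i)$, we have $p(w)=\tilde p(w,r_i)$, and hence

$$\frac{d}{dt}|e_i|\le\big(L(r_i)-\mu_i\big)|e_i|+\sum_{j=0}^Na_{ij}\big(|e_j|-|e_i|\big).\tag{7}$$

(i) For large $t$, (5) gives $|w|\le B(r_i)$, and $r_i\le2t$. Lemma 3 yields $|e_i(t)|\le Ce^{tL(2t)}$. For large $t$, every $r_j$ is at least $t/2$ on $[t-NT,t]$. Lemma 2 yields $\rho_i(t)\ge\Omega(t/2)/C$. Thus $|z_i-w|\le C\epsilon(t)/t$ for large $t$, which proves (i).

(ii) Since $r_0$ is bounded, the maximum principle bounds all $r_i$. It also bounds $\rho_i$ from above. Lemma 2, with $\rho_*=1$ and $M=N\bar a+\sup_{i,t}\mu_i$, bounds $\rho_i$ away from zero.

Let $m=\limsup|w(t)|$. Then $r_0\ge m$ at all times. Lemma 3, applied to $\max\{m-r_i,0\}$, gives $\liminf r_i\ge m$. Hence $|w|\le1+r_i\le B(r_i)$ for large $t$. Now (7) and Lemma 3 give $|e_i|\le Ce^{-\gamma t}$. ∎

## V. Distributed Control Law for General Nonlinear Followers

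The constructions are made follower by follower, so we drop the index $i$ where possible. We append $\eta$, and in Section V-C also $\zeta$, to the state $x$, and regard their derivatives as extra inputs. The laws in (D) and (E) then become static feedbacks

$$u=k(x,w),\qquad u=k^0(x).$$

Under $k$ the component $\zeta$ is held constant, and under $k^0$ the component $\eta$ is held constant. Both loops remain forward complete. We may assume that $\epsilon_0\le1$ and $\epsilon_0\to0$, so that (4) implies $y_i-y_0\to0$.

### A. Convergence to a purely decentralized trajectory

The following lemma replaces the usual stability argument.

**Lemma 4.** *Assume (D). For every nondecreasing function $b\ge0$ and every rate $\epsilon_0$, there is a rate $\epsilon$ with the following property. Suppose that $z$ is continuous and that, for large $t$,*
$$\dot x=f(x,k(x,z),w),\qquad|x|,|w|\le b(t),\qquad|z-w|\le\epsilon(t).$$
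*Then (4) holds for some solution $x^*$ of the purely decentralized loop.*

*Proof.* Let $H(t)\ge1$ be a nondecreasing bound for the Lipschitz constants, in $x$ and in $z$, of $f(x,k(x,z),w)$, $k$ and $h$ on $|x|,|z|,|w|\le b(t)+1$. Put

$$\epsilon(t)=\frac{\epsilon_0(t)\,e^{-t-tH(t)}}{4H(t)^2}.$$

Let the hypotheses hold for $t\ge t_0$. For an integer $n>t_0$, solve $\dot x^n=f(x^n,k(x^n,w),w)$ backward from $x^n(n)=x(n)$. As long as $|x^n-x|\le1$, Gronwall's inequality gives

$$|x^n(t)-x(t)|\le\int_t^ne^{\tau H(\tau)}H(\tau)\epsilon(\tau)\,d\tau\le\frac{\epsilon_0(t)}{4H(t)}\le\frac14 .$$

Hence $x^n$ exists and satisfies this bound on all of $[t_0,n]$.

A subsequence of $x^n(t_0)$ converges. The solution $x^*$ starting from the limit is forward complete, and it obeys the same bound by continuous dependence. The Lipschitz bounds then give $|u-u^*|\le\epsilon_0/2$ and $|y-y^*|\le\epsilon_0/4$. ∎

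### B. Distributed control on static networks

**Theorem 2.** *Fix $N$ and the systems (1), (2).*

*(i) A law (3) solving the problem on all static rooted networks exists if and only if (D) holds. It can be chosen certainty equivalent at any given rate.*

*(ii) Under (D\*), there is a law solving the problem on these networks for which every closed-loop solution is bounded.*

*Proof.* For necessity, take the star network, in which $a_{i0}=1$ and all other weights vanish. On this network, (3) is a purely decentralized law.

For sufficiency, we construct an estimate whose accuracy improves as the follower's state grows. In case (i), let $V(x,w)$ be given by Lemma 1 for the purely decentralized loop. In case (ii), take $V$ from (D\*) and run the observer (6) with Tuning II.

**Step 1: transmitted signals.** Each follower keeps and transmits $\omega_i^1,\dots,\omega_i^N\in\mathbb R^{1+s}$, where

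$$\dot\omega_i^1=-\omega_i^1+a_{i0}(1,w),\qquad\dot\omega_i^l=-\omega_i^l+\omega_i^{l-1}+\sum_{j=1}^Na_{ij}\omega_j^{l-1}\quad(l\ge2).$$

Put $\psi_l=(\frac{d}{dt}+1)^l\omega_i^N$. With $\mathcal A=[a_{ij}]_{i,j\ge1}$ and $a_0=(a_{i0})_i$, constancy of the weights gives

$$\psi_N=m\,(1,w),\qquad m=\big[(I+\mathcal A)^{N-1}a_0\big]_i.$$

The number $m$ is unknown, but it is positive because the network is rooted. Also $|\psi_{N+1}|\le m\bar w$. If $w$ is bounded, so are $\psi_0,\dots,\psi_{N+1}$.

**Step 2: the control law.** Introduce a scalar state $\kappa$. Write $X=(x,\kappa)$ and $B_X=B(|X|)$. For a positive function $\delta=\delta(X)$ chosen below, use

$$\dot{\hat\psi}_l=-\hat\psi_l+\hat\psi_{l+1}+\binom{N+1}{l+1}\delta^{-l-1}(\psi_0-\hat\psi_0),\qquad l=0,\dots,N,$$

with $\hat\psi_{N+1}=0$. Write $\hat\psi_N=(\hat m,\hat n)$ and set

$$\check w=\frac{\hat m\,\hat n}{\hat m^2+\delta},\qquad\hat w=gz+(1-g)\,\chi(|\check w|^2-B_X^2)\,\check w,$$

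$$u=k(x,\hat w),\qquad\dot\kappa=\nu(\kappa)(1-g).$$

In case (i), take $g=0$ and $\nu=1$. In case (ii), take

$$g=\chi\big(|z-\check w|^2/\delta-1\big)\,\chi\big(|\hat\psi|^2+|z|^2-\kappa\big),$$

and a smooth $\nu$ with $0<\nu(\kappa)\le\min\{\delta(X'):|X'|\le2|\kappa|+2\}$. In both cases $|\hat w|\le B_X+1$.

The scaled errors $e_l=\delta^{l-N-1}(\hat\psi_l-\psi_l)$, $l=0,\dots,N$, satisfy

$$\delta\dot e=(A-\delta I-\dot\delta E)e-(0,\dots,0,\psi_{N+1}).\tag{8}$$

Here $A$ is a constant matrix with all eigenvalues equal to $-1$, and $E$ is diagonal with $|E|=N+1$. Let $A^TP+PA=-2I$ and $c_*=1/(2|P|(N+1))$.

Choose a smooth $\delta>0$ such that, whenever $|w|\le B_X$ and $|v|\le B_X+1$,

$$\delta\le B_X^{-6},\qquad|\nabla\delta|\,\big(1+|f(x,k(x,v),w)|\big)\le c_*,\tag{9}$$

$$|v-w|\le2\sqrt\delta\ \Longrightarrow\ \big|\partial_xV\,[f(x,k(x,v),w)-f(x,k(x,w),w)]\big|\le1.\tag{10}$$

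In case (i), let $b(t)$ be a nondecreasing bound for $|(x,w)|$ on $\{V\le3t\}$. Take $\epsilon$ from Lemma 4 and require also

$$2\sqrt{\delta(X)}\le\epsilon(2|X|).\tag{11}$$

Such a $\delta$ exists. By compactness, all the requirements follow from $\delta,|\nabla\delta|\le\Delta(|X|)$ for a suitable smooth rate $\Delta$. These bounds are met by

$$\delta(X)=\int_{\sqrt{1+|X|^2}}^\infty e^{-\tau}\Delta(\tau)\,d\tau .$$

The resulting law has the form (3), and $0\le\dot\kappa\le1$.

**Step 3: accuracy of the estimate.** Fix a maximal solution. There is $X_0$ such that $\bar w(t)\le B_X$ whenever $|X(t)|\ge X_0$. In case (ii), this holds because $\bar w$ is bounded. In case (i), (5) covers large $t$, and a large $X_0$ covers the remaining bounded interval.

Put $Q=e^TPe$. When $|X|\ge X_0$, (9) gives $|\dot\delta|\le c_*$. Then (8) gives

$$\delta\dot Q\le-|e|^2+2|P|m\bar w|e|.$$

On the set of times with $|X|<X_0$, the quantities $w$, $\psi_l$, $1/\delta$ and $\dot\delta$ are bounded. In case (i), this uses that the set of such times is bounded. Hence there are constants $C_1,C_2$ such that, whenever $Q\ge C_1\bar w^2$:

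- if $|X|\ge X_0$, then $\dot Q\le0$;
- if $|X|<X_0$, then $\dot Q\le C_2Q$ and $|\hat\psi|^2\ge X_0+1$, so $g=0$.

In the second alternative, the nondecreasing variable $\kappa$ lies in $(-X_0,X_0)$ and has speed bounded away from zero. This alternative therefore holds for a finite total time. Since $\bar w$ is nondecreasing, $Q/\bar w^2$ is bounded. Thus

$$|e|\le C\bar w,\qquad|\hat m-m|+|\hat n-mw|\le C\delta\bar w.\tag{12}$$

For large $|X|$, (9) and (12) give $\hat m\ge m/2$, and then

$$|\check w-w|=\frac{|\hat m(\hat n-\hat mw)-\delta w|}{\hat m^2+\delta}\le C\delta\bar w^2\le\frac{C\sqrt\delta}{B_X}.$$

In particular $|\check w|\le B_X$, so the cutoff in $\hat w$ is inactive. Also $g>0$ implies $|z-\check w|\le\sqrt{2\delta}$. Consequently, for some $X_1\ge X_0$,

$$|X|\ge X_1\ \Longrightarrow\ |\check w-w|\le\tfrac12\sqrt\delta\quad\text{and}\quad|\hat w-w|\le2\sqrt\delta.\tag{13}$$

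**Step 4: convergence.** The function $V$ is bounded on the set of times with $|X|\le X_1$. At all other times, (10) and (13) give $\dot V\le2$ in case (i), and $\dot V\le1-V$ in case (ii). Together with (12), this excludes finite escape.

In case (i), $V\le3t$ and $|X|\ge t/2$ for large $t$. By (11) and (13), $|\hat w-w|\le\epsilon(t)$ for large $t$. Lemma 4 completes this case.

In case (ii), $x$ and $\hat\psi$ are bounded. Suppose that $\kappa\to\infty$. Then $|X|\le2\kappa$ for large $t$. By the choice of $\nu$, the passage from $\kappa(t)-1$ to $\kappa(t)$ took time at least $1/\delta(X(t))$. Hence $\delta(X(t))\ge1/t$.

Theorem 1(ii) now gives $|z-w|\le\frac12\sqrt\delta$ for large $t$. With (13), this forces $g=1$ and $\dot\kappa=0$ for large $t$, a contradiction.

So $\kappa$ is bounded and $1-g$ is integrable. Hence $|\hat w-w|$ is integrable. From $\dot V\le-V+C|\hat w-w|$ we get $V\to0$. Since the solution is bounded, $y-y_0\to0$. ∎

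### C. Distributed control on switching networks

On a static network, the received signals carry the leader's state in their derivatives at every instant. During an outage they carry nothing, and a second condition appears.

**Theorem 3.** *Fix the systems (1), (2).*

*(i) A law (3) solving the problem on all UJC networks exists if and only if (D) and (E) hold. It can be chosen certainty equivalent at any given rate.*

*(ii) Under (D\*) and (E\*), there is a law solving the problem on these networks for which every closed-loop solution is bounded.*

*Proof.* For necessity, the star network again gives (D). For any $t_1$, the network that has no arcs on $[0,t_1)$ and is a star afterward is UJC. Hence (3) with $\sigma_i=0$ has solutions on every bounded interval. This is (E).

For sufficiency, run the observer (6), with Tuning I in case (i) and Tuning II in case (ii). The rate $\epsilon\le1$ for Tuning I is fixed in Step 3. Use

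$$u=\lambda(\kappa,x)\,k(x,z)+\big(1-\lambda(\kappa,x)\big)\,k^0(x),\qquad\dot\kappa=\nu(\kappa)(1-g).\tag{14}$$

In case (i), $g=0$ and $\nu=1$. In case (ii), $g=\chi(|x|^2-\kappa)$.

**Step 1: design of $\lambda$ and $\nu$.** Choose a nondecreasing function $\Gamma(R)\ge R$ as follows.

- In case (i), $\Gamma(R)$ bounds $|x(t)|$ for $0\le t\le R$, along all solutions of the loops in (D) and (E) with $|x(0)|,|w(0)|\le R$.
- In case (ii), it bounds $|x(t)|$ for all $t\ge0$ along such solutions of the loop in (E). It also bounds every $x'$ that has the same $\zeta$-component as $x$ and satisfies $V(x',w')\le1+V(x,w)$, for some $|x|,|w|,|w'|\le R$.

Define $R_0=B(2)$ and, for $l\ge1$,

$$S_l=\Gamma(R_{l-1}+1),\qquad R_l=\max\{\Gamma(S_l+1)+1,\ B(l+2)\}.$$

Then $l+2\le R_{l-1}<S_l<R_l$.

In case (ii), choose $d_l>0$ so that $u=k(x,z)$ gives $\dot V\le1-V$ whenever $|x|,|w|\le R_l$ and $|z-w|\le d_l$. Choose a smooth $\nu:\mathbb R\to(0,1]$ with $\nu\le d_l$ on $[l-1,l]$.

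Let $\Sigma_l$ bound $|\dot x|$ under (14) for $|x|\le S_l+1$, $|w|,|z|\le B(l+1)$ and all values $\lambda\in[0,1]$. Choose $\tau_l\in(0,\frac12)$ with $\tau_l\Sigma_l<\min_{[l,l+1]}\nu$.

Put $\chi_l(x)=\chi(|x|-R_l)$. Let $\lambda=\chi_0(x)$ for $\kappa\le1$, and for $l\ge1$ let

$$\lambda=\chi_l(x)+\chi\Big(\frac{\kappa-l}{\tau_l}\Big)\big(\chi_{l-1}(x)-\chi_l(x)\big),\qquad l\le\kappa\le l+1.$$

This function is smooth, takes values in $[0,1]$, and satisfies

$$\lambda=0\ \text{ if }\kappa\le l,\ |x|\ge R_{l-1}+1;\qquad\lambda=1\ \text{ if }\kappa\ge l+\tau_l,\ |x|\le R_l.\tag{15}$$

Thus the region where the estimate is used expands in bursts that are too short for the state to follow.

**Step 2: bounds on the state.** The signals $w,z,\kappa$ are bounded on bounded intervals. A finite escape would therefore force $|x|\to\infty$. Then $u=k^0(x)$ near the escape time, which contradicts (E). So solutions exist on $[0,\infty)$.

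Suppose that $\kappa\to\infty$, as always happens in case (i). By (5) and Theorem 1, there is $t_0$ after which $\kappa\ge0$ and $|w|,|z|\le B(\kappa)$. For large $l$, let $t_l$ and $t_l'$ be the first times at which $\kappa$ equals $l$ and $l+\tau_l$.

For large $l$ we have $|x(t_0)|\le R_{l-1}$. So there is a last time in $[t_0,t_l]$ at which $|x|\le R_{l-1}+1$. At that time $|w|\le R_{l-1}$. From then until $t_l$, (15) gives $u=k^0(x)$. In case (i), this interval has length at most $l\le R_{l-1}$. In both cases, the definition of $\Gamma$ gives $|x(t_l)|\le S_l$.

On $[t_l,t_l']$ we have $g=0$ whenever $|x|\ge S_l$. The choice of $\tau_l$ then gives

$$|x(t_l')|\le S_l+1\quad\text{for all large }l.\tag{16}$$

**Step 3: case (i).** Let $H_l$ be a Lipschitz constant, in $x$ and in $z$, of $f(x,k(x,z),w)$ on $|x|,|z|,|w|\le R_l$. Choose the observer rate so that, for every follower,

$$\epsilon(l/2)\le\tfrac12e^{-2H_l}\quad\text{for all }l\ge1.$$

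Require also that $\epsilon$ not exceed the rate given by Lemma 4 for $b(t)=R_{\lceil2t\rceil}$. There is no circularity, because $R_l$ and $H_l$ do not depend on $\epsilon$.

On $J_l=[t_l',t_l+2]$, let $\bar x$ be the purely decentralized solution starting from $x(t_l')$. By (16), $|\bar x|\le\Gamma(S_l+1)\le R_l-1$. As long as $|x-\bar x|\le1$, (15) gives $\lambda=1$. For large $l$ we have $t\ge l/2$ on $J_l$, so Gronwall's inequality gives

$$|x-\bar x|\le e^{2H_l}\epsilon(l/2)\le\tfrac12 .$$

Hence $\lambda=1$ and $|x|,|w|\le R_l\le b(t)$ throughout $J_l$, for all large $l$. These intervals cover a half-line, so Lemma 4 applies.

**Step 4: case (ii).** Suppose that $\kappa\to\infty$. For large $l$, the choice of $\nu$ gives $t_l\ge1/d_l$. Theorem 1(ii) then gives $|z-w|\le1/t\le d_l$ for all $t\ge t_l$. We may also assume $\sup|w|\le S_l$.

From $t_l'$ on, and as long as $|x|\le R_l$, we have $\lambda=1$. So $\zeta$ is constant and $V\le1+V(t_l')$. By (16) and the definition of $\Gamma$,

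$$|x|\le\Gamma(S_l+1)<R_l .$$

Thus $|x|<R_l$ for all later times. Then $\kappa$ cannot increase once $\kappa\ge R_l^2$, a contradiction.

So $\kappa$ is bounded. Then $u=k^0(x)$ outside a fixed ball, and (E\*) shows that $x$ is bounded.

If $\lambda<1$, then $|x|^2\ge\kappa+1$ and $\dot\kappa=\nu(\kappa)$. Hence $\lambda<1$ for only a finite total time. It follows that $\dot V+V$ is bounded above by a nonnegative integrable function. Thus $V\to0$ and $y-y_0\to0$. ∎

## VI. Examples

### A. Followers for which (E) is automatic

**Corollary 1.**

*(a) Suppose that the maps $f_i$ do not depend on $w$. Then (D) alone is necessary and sufficient for solvability on all UJC networks. Under (D\*), all signals can be kept bounded.*

*(b) Suppose that the followers have the form considered in [3],*
$$\dot x_1=x_2,\ \dots,\ \dot x_{n-1}=x_n,\qquad\dot x_n=\varphi(x,w)+u,\qquad y=x_1,$$
*with $\varphi$ smooth. Then the problem is solvable on all UJC networks for every forward complete leader. If the leader is Lagrange stable, all signals can be kept bounded.*

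*Proof.* (a) Drive the purely decentralized law by an internal copy of (1) with arbitrary initial state. This isolated law satisfies (E), and under (D\*) it satisfies (E\*). Apply Theorem 3.

(b) Let $(A_0,B_0)$ describe the chain of integrators. Choose $K$ and $P>0$ with
$$(A_0+B_0K)^TP+P(A_0+B_0K)\le-P.$$
Put $\xi_l=x_l-L_p^{l-1}q(w)$, where $L_p$ is the Lie derivative. The law $u=-\varphi+L_p^nq+K\xi$ gives (D). For a Lagrange stable leader it gives (D\*), with $V=\xi^TP\xi$.

Choose smooth positive $\varphi_1,\varphi_2$ with $|\varphi(x,w)|\le\varphi_1(x)\varphi_2(w)$. For example, majorize $1+\max_{|x'|,|w'|\le R}|\varphi(x',w')|$ at $R=|x|$ and at $R=|w|$. The isolated law $u=Kx-\varphi_1(x)^2B_0^TPx$ gives

$$\frac{d}{dt}x^TPx\le-x^TPx+\tfrac12\varphi_2(w)^2 .$$

This proves (E), and also (E\*) for a Lagrange stable leader. ∎

The bounded versions allow, for instance, Van der Pol, Lorenz and free rigid body leaders with arbitrary initial states. They also allow the leader of Example 1 and the follower of Example 2.

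### B. A minimum phase follower for which (E) fails

Let $\dot w=0$ and $y_0=w\in\mathbb R^2$. Consider the follower with state $(y,\xi,\theta)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$ and dynamics

$$\begin{aligned}
\dot y&=u,\\
\dot\xi&=2(1+\theta^2)\tanh(y-\xi),\\
\dot\theta&=(1+\theta^2)\,\theta\,\big[1-2\chi(\theta^2|\xi-w|^2)\big],
\end{aligned}\tag{17}$$

where $\tanh$ acts componentwise. This system is smooth and input affine, with vector relative degree $(1,1)$.

**Theorem 4.** *For (17), the zero dynamics of the tracking error is globally asymptotically stable and (D) holds, but (E) fails. Hence the problem is solvable on the class of static rooted networks and is not solvable on the class of UJC networks.*

*Proof.* Use the time $\tau$ defined by $d\tau=(1+\theta^2)\,dt$, and let a prime denote $d/d\tau$.

The law $u=-3(1+\theta^2)(y-w)$ gives $y-w=O(e^{-3\tau})$. The difference $d=\xi-y$ satisfies $d'=-2\tanh d+3(y-w)$. So $d\to0$, and then $d=O(e^{-3\tau/2})$.

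Since $|\theta|\le|\theta(0)|e^\tau$, we obtain $\theta^2|\xi-w|^2\to0$. The bracket in (17) therefore tends to $-1$, and $\theta\to0$. As $\theta$ is bounded, $t\to\infty$ when $\tau\to\infty$. This proves (D).

With $y\equiv w$, the same argument shows that $(\xi,\theta)=(w,0)$ attracts every solution of the zero dynamics. Its linearization is Hurwitz, so it is globally asymptotically stable.

Now take any isolated law and any initial state with $\theta(0)=\theta_0\ge1$. Apply the law to the auxiliary system obtained by deleting the term $2\chi$ from (17). The maximal solution of this loop does not depend on $w$. Since $\dot\theta\ge\theta^3$, it ends no later than $t=1/(2\theta_0^2)$.

Along this solution, $\theta=\theta_0e^\tau$ and $|\xi'|\le3$. It also solves the true closed loop unless

$$|w-\xi(\tau)|<e^{-\tau}/\theta_0\quad\text{for some }\tau.\tag{18}$$

For $\tau\in[l,l+1]$, the curve $\xi$ has length at most $3$. Put $\varrho_l=e^{-l}/\theta_0$. The points $w$ satisfying (18) on this interval are covered by at most $4/\varrho_l$ discs of radius $2\varrho_l$. Hence the set of all $w$ satisfying (18) has area at most

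$$\sum_{l\ge0}16\pi\varrho_l<80/\theta_0 .$$

For every other $w$, the true closed loop escapes in finite time. So (E) fails, and Theorems 2 and 3 give the last assertion. ∎

**Remark 1.** The escape time tends to zero as $\theta_0\to\infty$. An initial outage of any positive length therefore rules out global consensus for (17), even if the network is a star afterward.

## VII. Conclusion

For smooth systems with state measurement, we have obtained exact conditions for global leader-following consensus by smooth finite-dimensional laws. On static rooted networks, purely decentralized solvability is necessary and sufficient. On UJC networks, the only further requirement is that isolated followers can avoid finite escape. The observer needs no assumption on the leader beyond forward completeness.

These are solvability results for exact models. The design functions can grow quickly, and robustness to noise and delay is not claimed. The conditions (D\*) and (E\*) for bounded signals are proved sufficient only.
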